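# The price of linear feedback under distributionally robust chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average cost control of a linear system with $n$ states whose state must be kept in a centred ellipsoid in steady state. The disturbance is known only to be white, with zero mean and unit covariance. Van Parys, Kuhn, Goulart and Morari found the best linear controller for this problem, which is the same under a distributionally robust chance constraint and under the corresponding conditional value-at-risk (CVaR) constraint. We determine how much arbitrary deterministic output feedback can improve on it, under standard stabilizability and filtering assumptions. Under the CVaR constraint, the optimal cost cannot be improved at all. Under the chance constraint, the smallest attainable worst-case violation probability can drop by a factor proportional to $n$, even with a single input. We prove that it never drops by more than an absolute constant times $n$. The gain in cost is unbounded already for two states and two inputs, even if the linear controller is permitted any violation probability below one.

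## I. Introduction

Controllers for constrained stochastic systems are usually sought among linear policies, because this makes the design problem tractable. We ask what the restriction costs for the system

$$x_{t+1}=Ax_t+Bu_t+Cw_t,$$

when only the first two moments of $w_t$ are known and the state should lie in an ellipsoid $\mathbb X$ centred at the origin.

Van Parys et al. [16] model this requirement by a distributionally robust chance or CVaR constraint. For linear policies the two coincide [19], and both reduce to a bound on the state covariance. The best linear controller for the average cost problem is then a Kalman filter followed by a static gain [16, Theorem IV.2]. That result makes no comparison with nonlinear controllers. We first recall what is known about such comparisons.

*Optimality of linear policies:* Linear or affine policies are optimal for unconstrained linear quadratic problems over Wasserstein and related ambiguity sets [7], [15], although this can fail for stationary noise laws with uncertain mean [1]. They are also optimal for certain problems with affine rewards and decomposable action constraints [6]. In worst-case control, nonlinear feedback cannot improve the $\mathcal H_\infty$ norm [3], but it can improve the peak-to-peak gain [14]. None of these results covers a distributionally robust chance constraint.

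*Randomized policies:* Under a known disturbance distribution, a chance constrained controller can benefit from randomization [8], [13]. Our controllers are deterministic. They cannot simply use the disturbance as a random number generator, since its distribution is chosen adversarially.

We show that the two constraints of [16] behave very differently once linearity is dropped. The following statements concern deterministic policies, under the standard conditions of Assumption II.1.

*CVaR constraints:* Every admissible policy of finite cost is matched by a Kalman filter with a static gain (Theorem III.1).

*Chance constraints:* Our main result is that the largest possible ratio between the best linear and the best nonlinear violation probability is of exact order $n$ (Theorems IV.1 and IV.2). For example, there is a single-input plant with nine states on which a nonlinear controller guarantees violation probability $0.1$, whereas every stabilizing linear controller has worst-case violation probability one. The upper bound is independent of the pole locations and of the numbers of inputs, outputs and disturbances. For the cost, no such bound exists (Theorem IV.3). To our knowledge, neither a separation nor an approximation guarantee was previously available for this problem.

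*Outline:* Section II states the problem. Sections III and IV treat CVaR and chance constraints, respectively. Section V constructs the examples. The remaining proofs are in the Appendix, together with the trace inequality on which the upper bound rests.

### Notation and definitions

The Euclidean norm is $|\cdot|$, and $|p|_Y^2:=p^\top Yp$ for $Y\succeq0$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A matrix is stable if its spectral radius is below one. We write $(z)^+:=\max\{z,0\}$ and

$$\mathbb P\text{-CVaR}_\epsilon(Z):=\inf_{\beta\in\mathbb R}\left\{\beta+\epsilon^{-1}\mathbb E_{\mathbb P}(Z-\beta)^+\right\},\qquad \epsilon\in(0,1).$$

## II. Distributionally robust constraints for general policies

We consider the system with $n$ states

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Dx_t+Ew_t,\qquad x_0=0. \tag{$\mathcal S$}$$

The ambiguity set $\mathcal P$ consists of all laws of the disturbance process with $\mathbb E\,w_t=0$ and $\mathbb E\,w_sw_t^\top=\delta_{st}I$. Independence is not assumed. We choose state coordinates in which $\mathbb X$ is the unit ball.

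A policy is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_{t-1})$. This is the information used by the controller in [16, (23)]. It includes state feedback: if $(D,E)=(A,C)$, then $x_t=y_{t-1}+Bu_{t-1}$. We write $\Pi$ for the set of all policies and $\Pi_{\rm lin}$ for the finite-dimensional, internally stabilizing, linear time-invariant ones.

Let $Y_t$ be the conditional covariance of $x_t$ given $y_0,\dots,y_{t-1}$, for zero input and independent standard Gaussian disturbances.

**Assumption II.1** (Stabilizability and filtering). *The pair $(A,B)$ is stabilizable and $Y_t\to Y$. There is a gain $S$ such that $A-SD$ is stable and, with $W:=S(DYD^\top+EE^\top)S^\top$,*

$$S(DYD^\top+EE^\top)=AYD^\top+CE^\top,\qquad AYA^\top+CC^\top=Y+W. \tag{1}$$

The filtering part holds under state feedback, with $Y=0$ and $S=I$. It also holds when $CE^\top=0$, $EE^\top\succ0$, $(A,C)$ is stabilizable and $(D,A)$ is detectable [4].

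If $A+BK$ is stable, the controller

$$\hat x_{t+1}=(A+BK)\hat x_t+S(y_t-D\hat x_t),\qquad u_t=K\hat x_t,\qquad\hat x_0=0 \tag{2}$$

belongs to $\Pi_{\rm lin}$. Its stationary state and input covariances are $Y+\Sigma_K$ and $K\Sigma_KK^\top$, where

$$\Sigma_K:=\sum_{k\ge0}(A+BK)^kW\big((A+BK)^k\big)^\top .$$

*Control constraints:* The chance constraint and the CVaR constraint are, respectively,

$$V(\pi):=\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P(|x_t|>1)\le\epsilon, \tag{3}$$

$$\limsup_{t\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon(|x_t|^2-1)\le0. \tag{4}$$

*Objective function:* For $Q\succeq0$ and $R\succ0$, the cost is

$$J(\pi):=\limsup_{N\to\infty}\ \sup_{\mathbb P\in\mathcal P}\frac1N\,\mathbb E_{\mathbb P}\sum_{t=0}^{N-1}\left(x_t^\top Qx_t+u_t^\top Ru_t\right).$$

The next lemma collects what we need about $\mathcal P$. Its last part is known [16], [19].

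**Lemma II.1** (Test distributions). *Fix $\pi\in\Pi$, a time $t$ and $\epsilon\in(0,1)$.*

(i) *Let $\mathbb G$ be the law of independent $\mathcal N(0,I/\epsilon)$ disturbances, and $\mathbb D$ the point mass at the zero sequence. Then $\mathbb P:=\epsilon\mathbb G+(1-\epsilon)\mathbb D$ lies in $\mathcal P$, and $\mathbb P\text{-CVaR}_\epsilon(|x_t|^2-1)\ge\mathbb E_{\mathbb G}|x_t|^2-1$.*

(ii) *If $\sup_{\mathbb P\in\mathcal P}\mathbb P(|x_t|>1)<\epsilon$, then $|x_t|\le1$ for every disturbance sequence with $\sum_s|w_s|^2\le(1-\epsilon)/\epsilon$.*

(iii) *If $x_t=Xw$ is linear in $w=(w_0,\dots,w_{t-1})$ and $s:=\|X\|_F^2$, then*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P(|x_t|>1)=\min\{1,s\},\qquad \sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon(|x_t|^2-1)=s/\epsilon-1.$$

*Proof:* In (i), the moments are immediate. With $Z=|x_t|^2-1$, every $\beta$ satisfies $\beta+\epsilon^{-1}\mathbb E_{\mathbb P}(Z-\beta)^+\ge\beta+\mathbb E_{\mathbb G}(Z-\beta)$, which gives the inequality.

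For the other parts, let $\mu$ be a law of $w=(w_0,\dots,w_{t-1})$ with mean $m$ and second moment matrix $M$. Suppose that $p\in(0,1)$ and

$$\Lambda:=I-pM-\tfrac{p^2}{1-p}mm^\top\succeq0.$$

Then $p\mu+(1-p)\,\mathcal N\big(-\frac{pm}{1-p},\frac{\Lambda}{1-p}\big)$ has zero mean and unit covariance. Appending independent standard Gaussian disturbances gives an element of $\mathcal P$. Taking $p=\epsilon$ and a point mass for $\mu$ proves (ii).

In (iii), Markov's inequality gives the upper bound on the probability. For the lower bound, let $\sigma_i>0$ and $v_i$ be the singular values and right singular vectors of $X$, and let $0<p<\min\{1,s\}$. Let $\mu$ put mass $\sigma_i^2/(2s)$ at each of $\pm\sqrt{s/p}\,v_i/\sigma_i$. Then $m=0$, $pM\preceq I$, and $|Xw|^2=s/p>1$ on the support of $\mu$. The CVaR formula follows from (i) and the choice $\beta=-1$. ∎

## III. CVaR constrained control problems

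Lemma II.1(i) forces a CVaR constrained controller to perform well against a Gaussian disturbance. As in the unconstrained setting of [15], this makes linear feedback optimal.

**Theorem III.1** (Optimality under CVaR constraints). *Let Assumption II.1 hold. If $\pi\in\Pi$ has finite cost and satisfies (4), then some controller in $\Pi_{\rm lin}$ of the form (2) satisfies (4) with cost at most $J(\pi)$.*

*Proof:* See the Appendix. ∎

By Lemma II.1(iii), constraints (3) and (4) also coincide for time-varying linear policies. Time variation alone therefore cannot lower the optimal cost under either constraint.

## IV. Chance constrained control problems

The tolerances $\epsilon$ that a linear design can meet are determined by

$$V_{\rm lin}:=\inf_{\pi\in\Pi_{\rm lin}}V(\pi).$$

Our first result limits how far any other policy can go below this value.

**Theorem IV.1** (Bound for all policies). *Let Assumption II.1 hold. There is an absolute constant $\kappa$ such that*

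$$V_{\rm lin}\le\kappa\,n\,V(\pi)\qquad\forall\pi\in\Pi.$$

*Proof:* See the Appendix. ∎

The proof gives $\kappa=10^7$, and we have not tried to optimize this value. By Lemma II.1(ii), a policy with small $V(\pi)$ eventually keeps the state in $\mathbb X$ for all disturbances in a large energy ball. For a linear policy, this is a generalized $\mathcal H_2$ bound [12] on the largest eigenvalue of the state covariance, and a factor $n$ follows by taking the trace. A nonlinear policy has no such matrix, and may handle disturbances differently on every time scale. The work lies in combining these scales without a further loss.

The order $n$ cannot be improved, nor can $n$ be replaced by the number of inputs.

**Theorem IV.2** (Gap in violation probability). *Let $n\ge2$ and $0<\epsilon'<\epsilon<1$. There are a stabilizable single-input state feedback system with $n$ states and a policy $\pi\in\Pi$ of finite cost such that*

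$$\sup_{t\ge0}\ \sup_{\mathbb P\in\mathcal P}\mathbb P(|x_t|>1)\le\epsilon, \tag{5}$$

*whereas $V_{\rm lin}\ge\min\{1,\frac43(n-1)\epsilon'\}$. If $n$ is even and $n/2$ inputs are allowed, the factor $\frac43(n-1)$ can be replaced by $2n$.*

*Proof:* See Section V-C. ∎

**Corollary IV.1** (Exact order). *For $n\ge2$, let $\kappa_n$ be the smallest number such that $V_{\rm lin}\le\kappa_nV(\pi)$ for all $n$-state systems satisfying Assumption II.1 and all $\pi\in\Pi$. Then*

$$4\lfloor n/2\rfloor\le\kappa_n\le\kappa n.$$

*Proof:* The upper bound is Theorem IV.1. For the lower bound, take $\epsilon<1/(2n)$ and let $\epsilon'\uparrow\epsilon$ in Theorem IV.2. For odd $n$, append a state that is identically zero. ∎

One might hope that relaxing $\epsilon$ by a factor of order $n$ also lets a linear controller approach the optimal cost. In fact, no relaxation short of removing the constraint does so.

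**Theorem IV.3** (Unbounded gap in cost). *Let $\epsilon,\vartheta\in(0,1)$. There are a stabilizable state feedback system with two states and two inputs, and weights $Q,R\succ0$, such that:*

(i) *some controller in $\Pi_{\rm lin}$ satisfies (3);*

(ii) *every $\pi\in\Pi_{\rm lin}$ with $V(\pi)<1$ has $J(\pi)\ge1$;*

(iii) *some $\pi\in\Pi$ satisfies (5) and has $J(\pi)\le\vartheta$.*

*Proof:* See Section V-D. ∎

## V. A design problem with a limited actuator

The examples are slowly unstable plants with a chance constraint that essentially bounds an input. After a large disturbance, our controller resets the plant by a short burst of input, which may violate the bound. The *direction* of the recent disturbance history determines *when* the burst occurs. A burst at a given time thus requires one particular scalar projection of the history to be large, which is unlikely under every law in $\mathcal P$.

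### A. Mathematical modelling

Let $U\in\mathbb R^{d\times d}$ be orthogonal with $U^\nu=I$. Let $b\in\mathbb R^{d\times m}$ and $\chi>0$ satisfy

$$\|b\|_F^2=d,\qquad \frac1\nu\sum_{j=0}^{\nu-1}|b^\top U^{-j}p|\ge\chi|p|\quad\forall p\in\mathbb R^d. \tag{6}$$

One choice is $U=b=I_d$ with $\nu=\chi=1$. A single-input choice comes from the classical fourth moment argument for lacunary series [18]. Its use below to obtain inputs of small amplitude is in the spirit of Kashin representations [5].

**Lemma V.1** (Single input). *For every $d\ge1$, condition (6) can be met with $m=1$ and $\chi=1/\sqrt3$.*

*Proof:* Put $e=\lfloor d/2\rfloor$ and $\nu=4^{e+2}$. Let $U$ be block diagonal, with planar rotations through $2\pi4^l/\nu$ for $l=1,\dots,e$. Let $b$ equal $(\sqrt2,0)^\top$ in each plane. If $d$ is odd, append a coordinate on which $U$ and $b$ equal one.

Let $p_l$ be the component of $p$ in plane $l$, and $p_0$ its extra coordinate, taken to be zero for even $d$. For suitable phases $\phi_l$,

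$$g(j):=b^\top U^{-j}p=p_0+\tilde g(j),\qquad\tilde g(j)=\sqrt2\sum_{l=1}^e|p_l|\cos(2\pi4^lj/\nu+\phi_l).$$

A signed sum of at most four of the numbers $4^l$ vanishes modulo $\nu$ only if its terms cancel in pairs. Write $\langle\cdot\rangle$ for the average over $j$, and put $s=\sum_{l\ge1}|p_l|^2$. It follows that $\langle\tilde g\rangle=\langle\tilde g^3\rangle=0$, $\langle\tilde g^2\rangle=s$ and $\langle\tilde g^4\rangle\le3s^2$.

Hence $\langle g^2\rangle=|p|^2$ and $\langle g^4\rangle\le3|p|^4$. Hölder's inequality $\langle g^2\rangle^3\le\langle|g|\rangle^2\langle g^4\rangle$ completes the proof. ∎

For $a>1$, $\rho>0$ and $\delta\in(0,1]$, consider the fully observed plant

$$\eta_{t+1}=aU\eta_t+(a-1)b(u_t+v_t)+\sigma w_t,\qquad q_{t+1}=u_t,\qquad x_t=(\delta\eta_t,q_t), \tag{7}$$

where $\sigma^2=\rho(a^2-1)$. It has $n=d+m$ states. It is stabilizable through $u$ alone, because (6) makes $(aU,b)$ controllable. The second actuator $v$ is present only in Section V-D.

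The next lemma is an instance of the familiar minimum input variance needed for stabilization.

**Lemma V.2** (Linear controllers). *Every controller in $\Pi_{\rm lin}$ for (7) satisfies $\lim_t\mathbb E|u_t+v_t|^2\ge4\rho d$.*

*Proof:* Let $g_k$ be the impulse response from $w_0$ to $u_k+v_k$, so that $g_0=0$. The impulse response of $\eta$ tends to zero, which implies

$$\sigma I=-(a-1)\sum_{k\ge1}(aU)^{-k}b\,g_k.$$

Taking traces and applying Cauchy–Schwarz gives

$$\sigma^2d^2\le\frac{(a-1)^2d}{a^2-1}\sum_{k\ge1}\|g_k\|_F^2.$$

The sum is the stationary variance, which is therefore at least $\rho d(a+1)^2$. ∎

### B. Scheduling the bursts

Fix $\alpha\in(0,1)$, a threshold $r>0$ and a memory length $L\in\mathbb N$. By compactness of the sphere, there are unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^{dL}$ with

$$\max_i\theta_i^\top\Xi\ge\alpha|\Xi|\qquad\forall\,\Xi\in\mathbb R^{dL}.$$

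Set

$$\lambda=1/\alpha,\qquad T=\nu N,\qquad a=\lambda^{1/T},\qquad\omega=\sqrt{\rho(\lambda^2-1)}.$$

The parameter $\delta$ will be chosen last.

Block $k$ consists of the times $kT,\dots,kT+T-1$. It is divided into $N$ slots of $\nu$ consecutive steps. Since $U$ has period $\nu$, the samples $\bar\eta_k:=\eta_{kT}$ obey

$$\bar\eta_{k+1}=z_k+\omega\xi_k,\qquad z_k:=\lambda\bar\eta_k+c_k,$$

where

$$c_k=(a-1)\sum_{i=0}^{T-1}(aU)^{T-1-i}b\,(u_{kT+i}+v_{kT+i}),\qquad \xi_k=\frac\sigma\omega\sum_{i=0}^{T-1}(aU)^{T-1-i}w_{kT+i}.$$

Under every $\mathbb P\in\mathcal P$, the $\xi_k$ are uncorrelated, with zero mean and unit covariance. Put $\xi_k=0$ for $k<0$. The history $\Xi_k:=(\xi_{k-L},\dots,\xi_{k-1})$ is known at time $kT$, and $\mathbb E_{\mathbb P}\,\Xi_k\Xi_k^\top\preceq I$.

Call block $k$ *quiet* if $|\Xi_k|\le r$. The rule for quiet blocks will differ between the two examples.

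In any other block, the controller selects the first $i$ with $\theta_i^\top\Xi_k\ge\alpha|\Xi_k|$. It sets $v=0$ throughout the block and $u=0$ outside slot $i$. Within slot $i$ it applies a *burst*, namely the input sequence of least Euclidean norm that makes $z_k=0$. This sequence exists because, by (6), the columns of any $\nu$ consecutive matrices $U^jb$ span $\mathbb R^d$. For each $i$, it is linear in $\bar\eta_k$.

**Lemma V.3** (Violation probability). *Suppose the rule for quiet blocks does not depend on $\delta$, uses $|u_t|\le\alpha$ and $|v_t|\le2|\bar\eta_k|$, and ensures $|z_k|\le\chi$ for all $k$ and all disturbances. Then there is a finite $M$, independent of $\delta$, such that for all $t$ and $\mathbb P\in\mathcal P$,*

$$\mathbb E_{\mathbb P}\left(|\eta_t|^2+|q_t|^2+|u_t|^2+|v_t|^2\right)\le M,\qquad \mathbb P(|x_t|>1)\le\frac1{\alpha^2r^2}+\frac{\delta^2M}{1-\alpha^2}. \tag{8}$$

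*Proof:* We have $|\bar\eta_k|\le\chi+\omega|\xi_{k-1}|$. The inputs in block $k$ are bounded by a constant times $1+|\bar\eta_k|$. Since the blocks have fixed length, the moment bound follows from (7).

Let $t$ lie in slot $i$ of block $k$. A burst at time $t$ requires $\theta_i^\top\Xi_k>\alpha r$. By Chebyshev's inequality, this has probability at most $(\alpha r)^{-2}$. Without a burst we have $|q_{t+1}|\le\alpha$, so $|x_{t+1}|>1$ requires $\delta^2|\eta_{t+1}|^2>1-\alpha^2$. Markov's inequality gives the second term in (8). ∎

### C. Violation probability

*Proof of Theorem IV.2:* Omit the actuator $v$. Choose $\alpha$ so close to one that $\epsilon'/\alpha^{10}<\epsilon$, and set

$$\rho=\chi^2\epsilon',\qquad\beta=\alpha^2\chi,\qquad r=\alpha^2\beta/\sqrt\rho.$$

Choose $L$ with $\lambda^L(1-\alpha)>1$.

The values of $c_k$ attainable with $|u_t|\le\alpha$ form a compact convex set. By (6), its support function at a unit vector $p$ satisfies

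$$\alpha(a-1)\sum_{j=0}^{T-1}a^j|b^\top U^{-j}p|\ \ge\ \alpha\chi T(a-1)\ \ge\ \alpha\chi\log\lambda\ \ge\ (\lambda-1)\beta.$$

The set therefore contains the centred ball of radius $(\lambda-1)\beta$. In a quiet block, let $c_k$ be the projection of $-\lambda\bar\eta_k$ onto this ball. Realize it by the input sequence of least Euclidean norm subject to $|u_t|\le\alpha$. Then

$$|z_k|=\big(\lambda|\bar\eta_k|-(\lambda-1)\beta\big)^+ .$$

We claim that $|z_k|\le\beta$ for all $k$ and all disturbances. Note that $z_0=0$. Suppose $z_k\ne0$, and let $k_0<k$ be the last preceding index with $z_{k_0}=0$. Every block $l\in\{k_0+1,\dots,k\}$ is then quiet, and

$$|z_l|-\beta=\lambda(|\bar\eta_l|-\beta)\le\lambda\big(|z_{l-1}|-\beta+\omega|\xi_{l-1}|\big).$$

For $1\le j\le\min\{k-k_0,L\}$, iteration and Cauchy–Schwarz give

$$\lambda^{-j}(|z_{k_0+j}|-\beta)\le-\beta+\omega\sum_{i=0}^{j-1}\lambda^{-i}|\xi_{k_0+i}|\le-\beta+\lambda\sqrt\rho\,|\Xi_{k_0+j}|\le-(1-\alpha)\beta.$$

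For $j=L$, this would make $|z_{k_0+L}|$ negative. Hence $k-k_0<L$, and the case $j=k-k_0$ proves the claim.

Lemma V.3 now applies, and shows in particular that the cost is finite. Since $(\alpha r)^{-2}=\epsilon'/\alpha^{10}<\epsilon$, condition (5) holds for sufficiently small $\delta$.

On the other hand, $|x_{t+1}|\ge|u_t|$. Lemmas V.2 and II.1(iii) therefore give

$$V_{\rm lin}\ge\min\{1,4d\chi^2\epsilon'\}.$$

For the first assertion, use Lemma V.1 with $d=n-1$. For the second, take $U=b=I_d$ with $d=n/2$. ∎

### D. Control cost

*Proof of Theorem IV.3:* Keep both actuators, and take

$$d=m=\nu=1,\qquad U=b=\chi=\rho=1,\qquad\alpha=\tfrac12,\qquad r^2=8/\epsilon,\qquad L\ge24r^2/\vartheta.$$

Thus $\lambda=2$ and $\omega^2=3$. Let the stage cost be $v_t^2+\delta^2(|x_t|^2+u_t^2)$, so that $Q,R\succ0$.

For (i), use $u_t=0$ and $v_t=-a\eta_t/(a-1)$. This feedback is stabilizing and gives $\mathbb E|x_t|^2\le\delta^2\sigma^2$, which is at most $\epsilon$ for small $\delta$.

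For (ii), Lemma II.1(iii) shows that $V(\pi)<1$ implies $\lim_t\mathbb E\,u_t^2<1$. Lemma V.2 gives $\lim_t\mathbb E(u_t+v_t)^2\ge4$. By the triangle inequality, $\lim_t\mathbb E\,v_t^2\ge1$.

For (iii), use $u_t=0$ and $v_t=-2\bar\eta_k$ throughout each quiet block. Then $c_k=-2\bar\eta_k$ in these blocks, so $z_k=0$ in all blocks. Consequently, $v_t^2=12\xi_{k-1}^2$ in a quiet block $k$, and $v_t=0$ in the other blocks.

Consider any $L$ consecutive blocks. If any of them is quiet, let $k$ be the last such block. For every quiet block $l$ in the group, $\xi_{l-1}$ is an entry of $\Xi_k$. The sum of $v_t^2$ over these $LT$ steps is therefore at most $12T|\Xi_k|^2\le12Tr^2$, whatever the disturbance. Lemma V.3 now gives

$$J(\pi)\le\frac{12r^2}L+\delta^2M\le\frac\vartheta2+\delta^2M,\qquad \mathbb P(|x_t|>1)\le\frac\epsilon2+\frac43\delta^2M.$$

A sufficiently small $\delta$ completes the proof. ∎

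The same plant, without $v$, shows why Theorem IV.1 is stated for deterministic policies. A controller with a random seed independent of the disturbance can apply a burst in every block, in a uniformly chosen slot. For large $N$ and then small $\delta$, its violation probability is arbitrarily small, whereas $V_{\rm lin}=1$.

## VI. Conclusion

For a steady state constraint given by a centred ellipsoid, the linear design of [16] is optimal among all policies under the CVaR interpretation. Under the chance interpretation, deterministic nonlinear feedback can improve the attainable violation probability by a factor of order $n$, and by no larger order. It can improve the cost by an arbitrary factor.

The examples use slow unstable modes and obtain their advantage from rare but severe violations. They therefore give a quantitative reason to prefer the CVaR specification. The best constant in Theorem IV.1 remains open.

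## Appendix

The following inequality is the main ingredient of Theorem IV.1. Its constant does not depend on the stability margin of $F$.

**Theorem A.1** (Trace inequality). *Let $F\in\mathbb R^{n\times n}$ be stable, let $b$ and $c$ be real matrices with $n$ columns, and suppose that $P:=\sum_{k\ge0}(F^k)^\top b^\top bF^k\succ0$. If*

$$\sum_{k\ge0}|cF^k\xi|^2\le\Big(\sum_{k\ge0}|bF^k\xi|\Big)^2\qquad\forall\xi\in\mathbb R^n, \tag{9}$$

*then $\operatorname{Tr}(cP^{-1}c^\top)\le\kappa_0n$, where $\kappa_0=2\,304\,000$.*

Integrals without limits are taken over the unit circle with normalized measure. For a matrix function $g$, put

$$\|g\|_\infty=\operatorname{ess\,sup}\|g\|,\qquad\|g\|_2^2=\int\|g\|_F^2,\qquad\|g\|_1=\int\|g\|_* .$$

The Hardy spaces of the disc are $H^2$ and $H^\infty$, and $\mathsf P_-$ is the orthogonal projection onto negative powers of $z$. We use two classical results.

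* *Nehari–Page theorem* [9], [10, Ch. 2]. Suppose $g$ is a bounded matrix function with $\|\mathsf P_-(g\varphi)\|_2\le\gamma\|\varphi\|_2$ for all vector functions $\varphi\in H^2$. Then some $\tilde g$ satisfies $\tilde g-g\in H^\infty$ and $\|\tilde g\|_\infty\le\gamma$.
* *Spectral factorization* [17]. A bounded Hermitian matrix function $\Delta\succeq I$ can be written as $O^*O$, with $O,O^{-1}\in H^\infty$ and $\log|\det O(0)|^2=\int\log\det\Delta$.

The next lemma uses analytic cut-off functions, a technique from the interpolation theory of Hardy spaces [2], [11].

**Lemma A.1** (Summation over scales). *Let $f=\mathsf P_-f$ be a bounded matrix function with $n$ columns, and let $G\succeq0$ be a bounded $n\times n$ matrix function. If*

$$\|\mathsf P_-(f\varphi)\|_2^2\le\|\varphi\|_2\,\|G\varphi\|_2\qquad\forall\varphi\in H^2(\mathbb C^n),$$

*then $\|f\|_2^2\le2000\int\operatorname{Tr}G$.*

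*Proof:* For $s>0$, put $\Delta_s=I+G^2/s^2$ and $r(s)=\int\log\det\Delta_s$. The function $r$ is nonincreasing and tends to zero as $s\to\infty$. Since $\int_0^\infty\log(1+x^2/s^2)\,ds=\pi x$ for $x\ge0$,

$$\sum_{j\in\mathbb Z}2^jr(2^j)\le2\int_0^\infty r(s)\,ds=2\pi\int\operatorname{Tr}G. \tag{10}$$

Factor $\Delta_s=O_s^*O_s$ and let $\Theta_s=O_s^{-1}$. After multiplying $O_s$ on the left by a constant unitary matrix, we may assume $\Theta_s(0)\succ0$. We have $\Theta_s^*\Delta_s\Theta_s=I$, so $\|\Theta_s\|_\infty\le1$. Hence

$$\|I-\Theta_s\|_2^2\le2\operatorname{Tr}(I-\Theta_s(0))\le-2\log\det\Theta_s(0)=r(s). \tag{11}$$

The hypothesis gives

$$\|\mathsf P_-(f\Theta_s\varphi)\|_2^2\le\frac s2\left(\|\Theta_s\varphi\|_2^2+s^{-2}\|G\Theta_s\varphi\|_2^2\right)=\frac s2\|\varphi\|_2^2.$$

By the Nehari–Page theorem, there is $g_s$ with $\|g_s\|_\infty\le\sqrt{s/2}$ and $g_s-f\Theta_s\in H^\infty$. It follows that

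$$\mathsf P_-(f\Psi)=\mathsf P_-(g_sO_s\Psi)\qquad\forall\,\Psi\in H^\infty. \tag{12}$$

Define $\Phi_s=\Theta_s(2I-\Theta_s)=I-(I-\Theta_s)^2$. For $s=2^j$, let

$$\Psi_j=\Phi_{2s}-\Phi_s,\qquad e_j=g_{2s}O_{2s}\Psi_j.$$

We bound $e_j$ in two norms. At almost every point, $O_{2s}\Psi_j$ has the same singular values as $\Delta_{2s}^{1/2}\Psi_j$. Since $\Delta_{2s}\preceq\Delta_s$, both $\Delta_{2s}^{1/2}\Theta_s$ and $\Delta_{2s}^{1/2}\Theta_{2s}$ are contractions. The first expression for $\Phi_s$ therefore gives $\|\Delta_{2s}^{1/2}\Psi_j\|\le6$.

Let $\Gamma$ be the pointwise spectral projection of $G$ onto its eigenvalues above $2s$. Then $\operatorname{rank}\Gamma\le\log\det\Delta_s$ and $\|(I-\Gamma)\Delta_{2s}^{1/2}\|\le\sqrt2$. Splitting with $\Gamma$ on the left yields

$$\|\Delta_{2s}^{1/2}\Psi_j\|_*\le6\log\det\Delta_s+\sqrt2\,\|\Psi_j\|_* .$$

Moreover, $\Psi_j=(I-\Theta_s)^2-(I-\Theta_{2s})^2$, so (11) gives $\|\Psi_j\|_1\le2r(s)$. Altogether,

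$$\|e_j\|_\infty\le6\cdot2^{j/2},\qquad\|e_j\|_1\le9\cdot2^{j/2}r(2^j).$$

For any finite range of indices, these bounds and (10) imply

$$\Big\|\sum_je_j\Big\|_2^2\le\sum_j\|e_j\|_1\Big(\|e_j\|_\infty+2\sum_{i<j}\|e_i\|_\infty\Big)\le54(3+2\sqrt2)\sum_j2^jr(2^j)\le2000\int\operatorname{Tr}G.$$

Finally, (12) gives

$$\mathsf P_-\sum_{j=-l}^{l-1}e_j=\mathsf P_-(f\Phi_{2^l})-\mathsf P_-\big(g_{2^{-l}}(2I-\Theta_{2^{-l}})\big).$$

As $l\to\infty$, the first term on the right tends to $f$ in $L^2$, by (11). The second tends to zero, by the bound on $g_s$. This proves the lemma. ∎

### Proof of Theorem A.1

*Reduction to Hankel operators:* Change coordinates so that $P=I$. Then $F^\top F+b^\top b=I$, so $F$ is a contraction. The matrix $N:=(I-FF^\top)^{1/2}$ satisfies $\sum_kF^kN^2(F^k)^\top=I$. Define

$$h_k=bF^kN,\qquad h(z)=\sum_{k\ge0}h_kz^{-k-1},\qquad f(z)=\sum_{k\ge0}cF^kNz^{-k-1}.$$

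The quantity to be bounded is $\operatorname{Tr}(cc^\top)=\|f\|_2^2$.

The block Hankel matrix $\mathsf H=(h_{t+s})_{t,s\ge0}$ is the product of the isometry $\xi\mapsto(bF^t\xi)_t$ and the coisometry $(\varphi_s)_s\mapsto\sum_sF^sN\varphi_s$. Hence $\|\mathsf H\|=1$ and $\|\mathsf H\|_*=n$.

By Minkowski's inequality applied to real and imaginary parts, (9) extends to complex $\xi$. For $\varphi=\sum_s\varphi_sz^s\in H^2(\mathbb C^n)$, take $\xi=\sum_sF^sN\varphi_s$. The coefficients of $\mathsf P_-(f\varphi)$ and $\mathsf P_-(h\varphi)$ are then $cF^t\xi$ and $bF^t\xi$. Therefore

$$\|\mathsf P_-(f\varphi)\|_2\le\|\mathsf P_-(h\varphi)\|_{\ell_1}, \tag{13}$$

where $\|\cdot\|_{\ell_1}$ is the sum of the Euclidean norms of the coefficients.

*Dyadic decomposition:* For $j\ge0$, consider the piecewise linear function of $\ell$ that rises from zero at $2^{j-1}$ to one at $2^j$, falls to zero at $2^{j+1}$, and vanishes elsewhere. Let $a_j$ be obtained from $h$ by multiplying the coefficient of $z^{-\ell}$ by this function. Then $h=\sum_ja_j$. We claim that

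$$\|a_j\|_\infty\le\tfrac32,\qquad\sum_{j\ge0}2^j\|a_j\|_1\le8n. \tag{14}$$

This is one direction of Peller's description of trace class Hankel operators [10, Ch. 6]. We include a proof with explicit constants.

For an integer interval $\mathcal I=[i,i+L)$, let $\mathsf H_{\mathcal I}$ be the corresponding diagonal block of $\mathsf H$. Put $v_z=L^{-1/2}(z^{-t})_{t\in\mathcal I}$ and

$$h_{\mathcal I}(z)=\frac1L\sum_{t,s\in\mathcal I}h_{t+s}z^{-t-s-1}=z^{-1}(v_z^\top\otimes I)\,\mathsf H_{\mathcal I}\,(v_z\otimes I).$$

In particular, $\|h_{\mathcal I}\|_\infty\le1$. As $z$ runs through any rotation of the $L$-th roots of unity, the vectors $v_z$ form an orthonormal basis. By the pinching inequality, the trace norms of the diagonal blocks of a matrix sum to at most its trace norm. Averaging over rotations gives

$$L\|h_{\mathcal I}\|_1\le\|\mathsf H_{\mathcal I}\|_* .$$

By pinching again, the right sides sum to at most $n$ over any family of disjoint intervals.

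In $h_{\mathcal I}$, the coefficient of $z^{-\ell}$ in $h$ is multiplied by $(1-|\ell-2i-L|/L)^+$. Consequently,

$$a_0=h_0z^{-1},\qquad a_1=h_1z^{-2}+\tfrac12h_{[1,2)},$$

$$a_j=h_{[L/2,\,3L/2)}+\tfrac12h_{[L,\,2L)}\qquad(j\ge2,\ L=2^{j-1}).$$

This gives the first bound in (14). The intervals $[L,2L)$ are disjoint. The intervals $[L/2,3L/2)$ split, by the parity of $j$, into two families of disjoint intervals. Since also $\|h_0\|_*,\|h_1\|_*\le n$, the sum in (14) is at most $n+2n+4n+n=8n$.

*Conclusion:* Let $G=(\sum_j4^ja_j^*a_j)^{1/2}$. It is bounded because $h_k$ decays exponentially. Its trace is the trace norm of the block column $(2^ja_j)_j$, so (14) gives $\int\operatorname{Tr}G\le8n$.

The function $\mathsf P_-(a_j\varphi)$ has fewer than $2^{j+1}$ nonzero coefficients. By (13), (14) and Cauchy–Schwarz,

$$\|\mathsf P_-(f\varphi)\|_2\le\sum_{j\ge0}2^{(j+1)/2}\min\left\{\tfrac32\|\varphi\|_2,\ 2^{-j}\|G\varphi\|_2\right\}\le12\,\|\varphi\|_2^{1/2}\|G\varphi\|_2^{1/2}.$$

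For the last step, split the sum where the two terms in the minimum cross. The two geometric series give the constant $2\sqrt3/(1-2^{-1/2})<12$.

Applying Lemma A.1 to $f/12$ yields $\|f\|_2^2\le144\cdot2000\cdot8n=\kappa_0n$. ∎

### Proof of Theorem III.1

All expectations are taken under the Gaussian law $\mathbb G$ of Lemma II.1(i). That lemma gives

$$\limsup_t\mathbb E|x_t|^2\le1,\qquad\limsup_N\frac\epsilon N\sum_{t<N}\mathbb E\left(x_t^\top Qx_t+u_t^\top Ru_t\right)\le J(\pi). \tag{15}$$

Since $J(\pi)<\infty$ and $R\succ0$, all inputs and states are square integrable.

Under any policy, the outputs generate the same filtration as the outputs of the uncontrolled system. Kalman filtering therefore applies to $\hat x_t:=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$. The error $x_t-\hat x_t$ has covariance $Y_t/\epsilon$. The increment $\hat x_{t+1}-A\hat x_t-Bu_t$ is centred, is independent of $(\hat x_t,u_t)$, and has covariance

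$$(AY_tA^\top+CC^\top-Y_{t+1})/\epsilon\ \longrightarrow\ W/\epsilon.$$

Multiply the second moment matrices of $(\hat x_t,u_t)$ by $\epsilon$ and average them over $t<N$. By (15) these averages are bounded, so they have a limit point

$$\Omega=\begin{pmatrix}P&Z^\top\\Z&X\end{pmatrix}\succeq0.$$

Since $\mathbb E|\hat x_N|^2$ is bounded, the limit point satisfies

$$P=(A\ \ B)\,\Omega\,(A\ \ B)^\top+W,\qquad\operatorname{Tr}(Y+P)\le\epsilon,\qquad\operatorname{Tr}Q(Y+P)+\operatorname{Tr}RX\le J(\pi).$$

Let $K=ZP^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $Z=KP$ and $X\succeq KPK^\top$. Hence $P\succeq(A+BK)P(A+BK)^\top+W$. The series defining $\Sigma_K$ therefore converges, and $\Sigma_K\preceq P$.

The range $\mathcal R$ of $\Sigma_K$ is the smallest $(A+BK)$-invariant subspace containing the range of $W$. Convergence of the series implies that $A+BK$ is stable on $\mathcal R$. The pair induced on $\mathbb R^n/\mathcal R$ is stabilizable. We can thus make $A+BK$ stable by adding to $K$ a gain that vanishes on $\mathcal R$. This changes neither $\Sigma_K$ nor $K\Sigma_KK^\top$.

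The resulting controller (2) has stationary state and input covariances at most $Y+P$ and $X$. Its cost is at most $J(\pi)$, and it satisfies (4) by Lemma II.1(iii). ∎

### Proof of Theorem IV.1

The claim is trivial if $V(\pi)=1$. Otherwise, fix $\epsilon$ with $V(\pi)<\epsilon<1$ and put $\gamma^2=\epsilon/(1-\epsilon)$. By Lemma II.1(ii), there is a time $t_0$ such that

$$|x_t(w)|\le1\qquad\text{whenever }t\ge t_0\text{ and }\|w\|_{\ell_2}\le1/\gamma. \tag{16}$$

*The linear controller:* Consider minimizing $\sum_t|x_t|^2$ for the noise-free system, without an input penalty. Since $(A,B)$ is stabilizable, the value is a quadratic form with matrix $P\succeq I$. An optimal gain $K$ and the matrix $F=A+BK$ satisfy

$$P=I+F^\top PF,\qquad B^\top PF=0. \tag{17}$$

In particular, $F$ is stable and $P=\sum_k(F^k)^\top F^k$. The corresponding controller (2) has

$$s:=\lim_t\mathbb E|x_t|^2=\operatorname{Tr}Y+\operatorname{Tr}(PW).$$

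We bound both terms using (16).

*Undetected disturbances:* Let $x_t^0(w)$ and $y_t^0(w)$ be the zero-input responses. For $\tau\ge t_0$, define

$$\mathcal N_\tau=\{w\in\ell_2:\ y_t^0(w)=0\text{ for all }t<\tau\}.$$

This subspace places no restriction on $w_\tau,w_{\tau+1},\dots$. Let $\mathcal L$ be the restriction of $x_\tau^0$ to $\mathcal N_\tau$. The covariance of a standard Gaussian vector, conditional on linear measurements, is the projection onto their common kernel. Hence $\mathcal L\mathcal L^*=Y_\tau$.

Take $w\in\mathcal N_\tau$ with $\|w\|_{\ell_2}\le1/\gamma$. By induction, $\pi$ produces the same inputs $u_0,\dots,u_\tau$ under $w$ and under $-w$. The half-difference $\tilde x_t=\frac12(x_t(w)-x_t(-w))$ therefore satisfies

* $\tilde x_t=x_t^0(w)$ for $t\le\tau+1$;
* $\tilde x_{t+1}-A\tilde x_t-Cw_t\in\operatorname{range}B$ for all $t$;
* $|\tilde x_t|\le1$ for $t\ge\tau$.

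The first and third properties give $Y_\tau\preceq\gamma^2I$. Letting $\tau\to\infty$, we obtain

$$Y\preceq\gamma^2I. \tag{18}$$

*Eliminating the later inputs:* For $\xi\in\mathbb R^n$, let

$$\zeta_k=F^k\xi,\qquad p_k=P\zeta_k,\qquad\ell(\xi)=\sum_{k\ge0}|\zeta_k|.$$

By (17), we have $\zeta_k=p_k-A^\top p_{k+1}$ for $k\ge0$, and $B^\top p_k=0$ for $k\ge1$. Since $p_k$ decays exponentially and $\tilde x_t$ is bounded, summation by parts gives

$$\sum_{k\ge0}\zeta_k^\top\tilde x_{\tau+1+k}=p_0^\top Ax_\tau^0(w)+\sum_{k\ge0}p_k^\top Cw_{\tau+k}.$$

The left side is at most $\ell(\xi)$. The right side is a linear functional of $w$ that does not involve the policy. Maximizing it over the ball of radius $1/\gamma$ in $\mathcal N_\tau$, and then letting $\tau\to\infty$, gives

$$|A^\top p_0|_Y^2+\sum_{k\ge0}|C^\top p_k|^2\le\gamma^2\ell(\xi)^2. \tag{19}$$

By (1), the left side is at least $|p_0|_Y^2$. Applying (19) to $F^k\xi$ therefore shows that $|p_k|_Y\le\gamma\ell(\xi)$ for every $k$. Also, (18) gives $|\zeta_k|_Y\le\gamma|\zeta_k|$. Using (1) and $A^\top p_{k+1}=p_k-\zeta_k$, we find

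$$\begin{aligned}\sum_{k\ge0}|p_k|_W^2&=|A^\top p_0|_Y^2+\sum_{k\ge0}|C^\top p_k|^2+\sum_{k\ge0}\left(|p_k-\zeta_k|_Y^2-|p_k|_Y^2\right)\\&\le\gamma^2\ell(\xi)^2+\sum_{k\ge0}\left(2|p_k|_Y|\zeta_k|_Y+|\zeta_k|_Y^2\right)\\&\le4\gamma^2\ell(\xi)^2.\end{aligned}$$

*Applying the trace inequality:* The last bound is (9) with $b=I$ and $c=W^{1/2}P/(2\gamma)$. Theorem A.1 gives $\operatorname{Tr}(PW)\le4\kappa_0n\gamma^2$. Together with (18), this yields $s\le(1+4\kappa_0)n\gamma^2$. By Lemma II.1(iii),

$$V_{\rm lin}\le\min\{1,s\}\le\epsilon+(1-\epsilon)s\le(2+4\kappa_0)\,n\epsilon.$$

Letting $\epsilon\downarrow V(\pi)$ proves the theorem with $\kappa=2+4\kappa_0<10^7$. ∎
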